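# How Many Stages Does Label-Private Training Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-stage training (Ghazi et al., 2021) learns with label differential privacy by querying labels in batches, and using what it has learned so far as a prior for the next batch. We determine, up to a logarithmic factor, how many stages convex optimization needs when the number $K$ of labels is large. Accelerated gradient descent reaches excess risk $\alpha$ in $O(1/\alpha)$ stages for Lipschitz losses and $O(\alpha^{-1/2})$ stages for smooth losses. We show that a learned prior improves both exponents: $O((\log K)^{1/3}\alpha^{-2/3})$ and $O((\log K)^{1/3}\alpha^{-1/3})$ stages suffice, respectively. The algorithm uses $O(\log K/(\varepsilon^2\alpha^4))$ examples in any dimension. Given an initial prior within KL divergence $H\ge1$ of the truth, $H$ replaces $\log K$ throughout. We prove that the stage bounds are optimal, up to a factor of $O((\log n)^{1/3})$, among algorithms that use $n\le K^{0.99}/\varepsilon^2$ examples.

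## 1 Introduction

In many learning tasks the features are public and only the labels are sensitive. For this setting of *label differential privacy* (LabelDP), Ghazi et al. [13] proposed *multi-stage training*. The examples are split into $T$ batches, each label is randomized once, and the model trained on earlier batches supplies a prior for the next one. Every stage is a new round of data collection, so $T$ should be small. Their experiments show gains from a second and a third stage, while their theory for priors treats the prior as given.

For stochastic convex optimization (SCO), one stage suffices if examples are plentiful. Improving on [13], Chua et al. [6] reach excess risk $\alpha$ with $O(K/(\varepsilon^2\alpha^2))$ examples in one stage, and they prove that interaction does not help once $n=\Omega(K^2/\varepsilon^2)$. This gives no guarantee when labels outnumber examples, as may happen when a label is a catalog item, a set of tags, or a string. Polylogarithmic dependence on $K$ is known with a trusted curator [14], and for linear queries in the local model [4].

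Meanwhile, interaction is known to matter under ordinary local privacy [18, 21]. Non-interactive convex optimization can require exponentially many examples [9], and pointer chasing separates every number of rounds from the next [17]. These results do not say how the number of stages depends on $\alpha$ and $K$. The natural benchmark is to smooth the loss and spend one stage on each step of an inexact accelerated gradient method [8, 12]. Its optimization error is $O(1/T^2)$ for smooth losses and $O(1/T)$ for Lipschitz losses.

### 1.1 The Stage Complexity of Learning with Label Differential Privacy

We ask whether learning a prior can save *stages*, and how many. The answer is that it improves the two rates above to $O(\log K/T^3)$ and $O(\sqrt{\log K}/T^{3/2})$, and that these exponents are optimal.

Let $\varepsilon,\alpha\in(0,1]$. Let $\beta\in[1,\infty]$ be the smoothness of the loss, where $\beta=\infty$ means that no smoothness is assumed. Define
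$$\kappa=\frac{\min\{\beta,1/\alpha\}}{\alpha},\qquad T^\star(\kappa,H)=\min\big\{\kappa^{1/2},\,(H\kappa)^{1/3}\big\}.$$
The benchmark uses about $\kappa^{1/2}$ stages. The remaining terms are defined in Section 2.

**Theorem 1.** *Given a prior $Q_0$ and $H\ge1$, there is an $\varepsilon$-LabelDP algorithm with $O(T^\star(\kappa,H))$ stages and $O(H/(\varepsilon^2\alpha^4))$ examples that is $\alpha$-accurate on every distribution $P$ with $\mathrm{KL}(P\|Q_0)\le H$. Each user sends at most one bit.*

**Theorem 2.** *Let $n,T,H$ be positive integers, let $b=\lceil\log_2(32\max\{1,\varepsilon^2n\})\rceil$, and suppose $K\ge2^{b+2H}$. There are an SCO problem and a prior $Q_0$ such that any $T$-stage algorithm with $n$ examples that is $\alpha$-accurate whenever $\mathrm{KL}(P\|Q_0)\le H$ satisfies*
$$T=\Omega\big(T^\star(\kappa,H/b)\big)\ \text{ if }H\ge b,\qquad T=\Omega\big((H/b)\,\kappa^{1/3}\big)\ \text{ if }H<b.$$

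The uniform prior has $\mathrm{KL}(P\|Q_0)\le\ln K$ for every $P$, which leads to the following statement without priors.

**Corollary 3.** *Fix $\gamma\in(0,1)$ and let $K$ be sufficiently large. Then $O(T^\star(\kappa,\log K))$ stages and $O(\log K/(\varepsilon^2\alpha^4))$ examples suffice for $\alpha$-accuracy on all problems and distributions. With $2\le n\le K^{1-\gamma}/\varepsilon^2$ examples, $\Omega_\gamma(T^\star(\kappa,\log K/\log n))$ stages are necessary.*

For example, let $K=\alpha^{-C}$ for a constant $C\ge5$, and allow $K^{0.99}/\varepsilon^2$ examples. The optimal number of stages is then:

- $\tilde\Theta(\alpha^{-2/3})$ for Lipschitz losses;
- $\tilde\Theta(\alpha^{-1/3})$ for $O(1)$-smooth losses.

The idea behind Theorem 1 is as follows. In each stage we refit the prior so that it reproduces a few gradient statistics. The total movement of the prior is $O(H)$ in KL divergence, so a typical stage moves it by only $\rho\approx H/T$. If the prior barely moves, it had already predicted most of the change in the gradient. We show that the loss then behaves as if its smoothness were $\rho\beta$, and acceleration gives error $\rho\beta/T^2$.

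Our algorithm keeps the disjoint batches and learned priors of [13], but uses a different randomizer. Tracking label distributions with a KL potential comes from private multiplicative weights [15], and in particular from its vector-valued version with public features [14]. There the learned distribution answers the gradient queries of a standard optimizer. Here we also optimize against it, as in statistical preconditioning [20]. Jiang and Mokhtari [16] earlier used an online-learned Hessian to obtain the rate $\tilde O(\sqrt d/T^{5/2})$ in dimension $d$. Our rates do not depend on $d$.

## 2 Preliminaries

An *SCO problem* consists of a compact convex set $\mathcal W\subset\mathbb R^d$ of diameter at most 1 and a known loss $\ell(w,z)$, where $z=(x,y)\in\mathcal X\times[K]$. Each $\ell(\cdot,z)$ is convex, 1-Lipschitz and $\beta$-smooth on $\mathbb R^d$. Other scales follow by rescaling. The $n$ examples are i.i.d. from an unknown $P$. We write $F(w)=\mathbb E_{z\sim P}\,\ell(w,z)$, and $w^\star$ for a minimizer of $F$ over $\mathcal W$.

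**Definition 2.1 (Multi-stage algorithm).** A randomizer on $[K]$ is *$\varepsilon$-DP* if changing its input changes the probability of any event by a factor of at most $e^\varepsilon$. A *$T$-stage algorithm* sees all features. In each stage, it selects examples not selected before, assigns an $\varepsilon$-DP randomizer to each, and observes the outputs on their labels. Its choices may depend on the features, its own coins, and the outputs of earlier stages.

Since each label is used once, such an algorithm is $\varepsilon$-LabelDP. The multi-stage algorithm of [13] is an example.

**Definition 2.2 (Accuracy).** An algorithm is *$\alpha$-accurate* on $P$ if its output $\hat w\in\mathcal W$ satisfies $F(\hat w)-F(w^\star)\le\alpha$ with probability at least $2/3$.

A *prior* $Q$ assigns a label distribution $Q(\cdot|x)$ to every $x$. We identify it with the joint distribution that has the same feature marginal as $P$. For a measure $R$, we write $Rf=\int f\,dR$.

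Examples are *fresh* if the algorithm has not yet used them. For a batch $U$ of features, $Q^U$ draws $x$ uniformly from $U$ and then draws $y\sim Q(\cdot|x)$. Computing $Q^Uf$ requires no labels. If $U$ consists of $m$ fresh features and $\|f\|\le1$ pointwise, then
$$\mathbb E\,Q^Uf=Qf,\qquad\mathbb E\|(Q^U-Q)f\|^2\le1/m.\tag{1}$$

Let $\mathrm{hel}^2(R,R')=\int(\sqrt{dR}-\sqrt{dR'})^2$, and recall that $\mathrm{hel}^2(R,R')\le\min\{2,\mathrm{KL}(R'\|R)\}$. We use two standard lemmas.

**Lemma 4.** *If $\mathrm{hel}^2(R,R')\le\rho$, then every bounded vector-valued $f$ satisfies*
$$\|(R'-R)f\|\le2\sqrt{\rho\,R'\|f\|^2}+\rho\sup_z\|f(z)\|.$$

**Lemma 5** (Stability [5, 19]). *Let each $f(\cdot,x)$ be convex and $G$-Lipschitz, and let $r$ be continuous and $\mu$-strongly convex on a closed convex set. Let $\theta^\circ$ minimize $\Psi=\mathbb E_xf(\cdot,x)+r$ on this set, and let $\hat\theta$ minimize its empirical version on $m$ i.i.d. samples. Then*
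$$\mathbb E\Psi(\hat\theta)-\Psi(\theta^\circ)\le\frac{2G^2}{\mu m},\qquad\mathbb E\|\hat\theta-\theta^\circ\|^2\le\frac{4G^2}{\mu^2m}.$$

The proofs of Lemmas 4–6 and Corollary 3 appear in the Supplementary Material.

## 3 Refitting a Prior

Suppose we hold a prior $Q$ and a vector-valued statistic $\phi$ with $\|\phi(z)\|\le1$. In one stage, we want to find a prior $Q'$ with $Q'\phi\approx P\phi$, while charging the movement of the prior to the decrease in its divergence from $P$.

### 3.1 Algorithm: `Refit`

Labels are accessed through a one-bit variant of the vector randomizer of Duchi, Jordan and Wainwright [10].

> **Algorithm 1: `RRSign`**
>
> **Input:** A private vector $v$ with $\|v\|\le1$
>
> **Parameters:** $t=\tanh(\varepsilon/2)$
>
> 1. The learner draws $G\sim\mathcal N(0,I)$.
> 2. The user sends a random $o\in\{\pm1\}$ with mean $t\|v\|\operatorname{sign}\langle G,v\rangle$.
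> 3. Output $\sqrt{\pi/2}\cdot oG/t$.

**Lemma 6.** *`RRSign` is $\varepsilon$-DP for every value of $G$. If $z\sim P$ and $Z=\mathtt{RRSign}(\phi(z))$, then $\mathbb EZ=P\phi$, and $\mathbb Ee^{\langle u,Z-P\phi\rangle}\le e^{16\|u\|^2/\varepsilon^2}$ for all $u$.*

The prior is updated by regularized maximum-entropy estimation (see, e.g., [11]).

> **Algorithm 2: `Refit`**
>
> **Input:** A prior $Q$ and a statistic $\phi$ with $\|\phi\|\le1$
>
> **Parameters:** Batch size $m$, regularization parameter $\tau\ge1$
>
> 1. Let $\hat\mu$ be the average of $\mathtt{RRSign}(\phi(z))$ over $m$ fresh examples.
> 2. Let $\Lambda_x(\theta)=\ln\sum_yQ(y|x)e^{\langle\theta,\phi(x,y)\rangle}$. Using $m$ further fresh features $x_1,\dots,x_m$, find the minimizer $\theta$ of
> $$\frac1m\sum_{i=1}^m\Lambda_{x_i}(\theta)-\langle\theta,\hat\mu\rangle+\frac{\|\theta\|^2}{2\tau}.$$
> 3. Output $Q'(y|x)=Q(y|x)\,e^{\langle\theta,\phi(x,y)\rangle-\Lambda_x(\theta)}$.

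### 3.2 Utility Analysis

**Lemma 7.** *If $\mathrm{KL}(P\|Q)<\infty$, then $Q'=\mathtt{Refit}(Q,\phi)$ satisfies*
$$\mathbb E\Big[\mathrm{KL}(P\|Q')+\tfrac12\mathrm{KL}(Q'\|Q)+\tfrac\tau2\|(Q'-P)\phi\|^2\Big]\le\mathrm{KL}(P\|Q)+\frac{36\tau^2}{\varepsilon^2m}.$$

*Proof.* Let $e=(Q'-P)\phi$ and $\xi=\hat\mu-P\phi$. Let $\Psi$ be the objective of Step 2 with the average replaced by $\mathbb E_x\Lambda_x$, and put
$$\nu=\nabla\Psi(\theta)=e-\xi+\theta/\tau.$$
Each $\Lambda_x$ is convex, 1-Lipschitz and 1-smooth. Hence $\Psi$ is 2-smooth, and $\|\nu\|^2\le4(\Psi(\theta)-\min\Psi)$. Lemma 5, applied conditionally on $\hat\mu$, gives $\mathbb E\|\nu\|^2\le8\tau/m$.

By Step 3 and the identity $\theta=\tau(\nu-e+\xi)$,
$$\mathrm{KL}(P\|Q)-\mathrm{KL}(P\|Q')-\mathrm{KL}(Q'\|Q)=-\langle\theta,e\rangle\ge\tfrac\tau2\|e\|^2-\tfrac\tau2\|\nu\|^2-\tau\langle\xi,e\rangle.\tag{2}$$
Since $\mathbb E\xi=0$, we have $\mathbb E\langle\xi,e\rangle=\mathbb E\langle\xi,Q'\phi\rangle$. For every outcome, the Donsker–Varadhan inequality gives
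$$2\tau\langle\xi,Q'\phi\rangle\le\mathrm{KL}(Q'\|Q)+\ln Qe^{2\tau\langle\xi,\phi\rangle}.$$
By Jensen's inequality and Lemma 6, the last term has expectation at most $64\tau^2/(\varepsilon^2m)$. Therefore
$$\tau\,\mathbb E\langle\xi,e\rangle\le\tfrac12\mathbb E\,\mathrm{KL}(Q'\|Q)+\frac{32\tau^2}{\varepsilon^2m}.$$
Taking expectations in (2) completes the proof. ∎

## 4 Application of `Refit`: Accelerated Multi-Stage Training

We now prove Theorem 1. If $\beta>1/\alpha$, replace the loss by its Moreau envelope $\min_u\{\ell(u,z)+\|u-w\|^2/(2\alpha)\}$. The envelope is convex, 1-Lipschitz, $(1/\alpha)$-smooth, and uniformly within $\alpha/2$ of $\ell$. We may therefore assume that $1\le\beta\le1/\alpha$ and $\kappa=\beta/\alpha$.

Write $g_w(z)=\nabla_w\ell(w,z)$ and $T^\star=T^\star(\kappa,H)$. Set
$$M=4\lceil T^\star\rceil,\quad\rho=\min\Big\{2,\frac{80H}M\Big\},\quad\eta=\frac1{12\rho\beta},\quad\tau=\frac{8H}{\alpha^2M},\quad m=\Big\lceil\frac{72M\tau^2}{\varepsilon^2H}\Big\rceil.$$
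Let $J=\lceil\log_2(4/\alpha)\rceil$ and $r_i=2^{2-i}$, so that $r_1=2$ and $r_J\le\alpha$. We have $\alpha^{-1/3}\le M\le8/\alpha$ and $\kappa\min\{1,H/T^\star\}=(T^\star)^2$. It follows that
$$\tau\ge1,\qquad\frac1m\le\frac{\alpha^2}M,\qquad J=O(M),\qquad\rho\ge\frac1M,\qquad\rho\beta=\Theta(M^2\alpha).\tag{3}$$

Each iteration of Algorithm 3 trains a candidate model against the prior, and then refits the prior at that candidate. The candidate is kept only if the prior moves little. All minimizations are strongly convex programs over public data, which we take to be solved exactly.

> **Algorithm 3: Accelerated Multi-Stage Training (`LP-AMST`)**
>
> **Input:** A prior $Q_0$ and $6Mm$ examples
>
> **Parameters:** $M,\rho,\eta,\tau,m,J$ as above
>
> 1. Choose any $w=v\in\mathcal W$. Set $A=1/M$ and $Q'=Q_0$.
> 2. Repeat $M$ times:
>
>    (a) Set $a=\sqrt A$, $\lambda=a/(A+a)$ and $\bar w=(1-\lambda)w+\lambda v$. For $i\in[J]$, let $c_i(z)$ be the projection of $g_w(z)$ onto the ball of radius $r_i$ around $g_{\bar w}(z)$.
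>
>    (b) *First stage.* Let $Q=\mathtt{Refit}\big(Q',(c_1,\dots,c_J)/\sqrt J\big)$.
>
>    (c) With a batch $U$ of $m$ fresh features, let $u\in\mathcal W$ minimize
>    $$(A+a)\,Q^U\ell\big((1-\lambda)w+\lambda u,\cdot\big)+\frac{\|u-v\|^2}{2\eta}.$$
>    Set $w^+=(1-\lambda)w+\lambda u$.
>
>    (d) Let $j\in[J]$ be the largest index with $r_j\ge\min\{2,\beta\|w^+-\bar w\|\}$. Let $\psi(z)=\|g_{w^+}(z)-g_w(z)\|^2/(2\beta\lambda)$.
>
>    (e) *Second stage.* Let $Q'=\mathtt{Refit}\big(Q,(g_{w^+},c_j,\psi)/\sqrt3\big)$.
>
>    (f) With a batch $V$ of $m$ fresh features, let $R=Q^V$, $R'=(Q')^V$ and $v^+=\Pi_{\mathcal W}(v-\eta a\,R'g_{w^+})$. If $\mathrm{hel}^2(R,R')\le\rho$, *accept* and replace $(w,v,A)$ by $(w^+,v^+,A+a)$.
> 3. Output $w$.

The calls to `Refit` are valid. Each $c_i(z)$ lies on the segment between two gradients, so $\|c_i\|\le1$. Also $\|g_{w^+}-g_w\|\le\min\{2,\beta\lambda\}$, so $0\le\psi\le1$.

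### 4.1 Privacy Analysis

Labels are used only in Step 1 of `Refit`, and each is used at most once. By Lemma 6, `LP-AMST` is a $2M$-stage $\varepsilon$-LabelDP algorithm. It uses $6Mm=O(H/(\varepsilon^2\alpha^4))$ examples.

### 4.2 Utility Analysis

In a given iteration, let $\hat g=Q^Ug_{w^+}$ be the predicted gradient and $\tilde g=R'g_{w^+}$ the corrected one. The statistical errors of the iteration are
$$\delta=\|(R'-P)(g_{w^+},c_j,\psi)\|,\qquad\zeta=\|(R-P)c_j\|+\|Rg_{w^+}-\hat g\|.$$

**Lemma 8.** *Summed over all $M$ iterations,*
$$\sum\mathbb E\,\mathrm{hel}^2(R,R')\le4H,\qquad\sum\mathbb E\delta^2=O(M\alpha^2),\qquad\sum\mathbb E\zeta^2=O(M^2\alpha^2).$$

*Proof.* Let $Q_t$ be the output and $\phi_t$ the statistic of the $t$th call to `Refit`, and let $e_t=(Q_t-P)\phi_t$. Sum Lemma 7 over the $2M$ calls. The additive terms total at most $H$, so
$$\sum_t\mathbb E\,\mathrm{KL}(Q_t\|Q_{t-1})\le4H,\qquad\sum_t\mathbb E\|e_t\|^2\le\frac{4H}\tau=\frac{M\alpha^2}2.\tag{4}$$
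Since $V$ is fresh, $\mathbb E_V\mathrm{hel}^2(R,R')=\mathrm{hel}^2(Q,Q')\le\mathrm{KL}(Q'\|Q)$. This gives the first claim. In iteration $k$, (1) gives $\mathbb E\delta^2\le3\mathbb E\|e_{2k}\|^2+3/m$. With (3) and (4), this gives the second.

For the third claim,
$$\zeta\le\sqrt J\,\|e_{2k-1}\|+\|(Q^V-Q)c_j\|+\|(Q^V-Q)g_{w^+}\|+\|(Q-Q^U)g_{w^+}\|.$$
The two middle terms each have mean square at most $1/m$. The last needs care, because $w^+$ depends on $U$. Let $u^\circ$ solve Step (c) with $Q$ in place of $Q^U$, and let $w^\circ=(1-\lambda)w+\lambda u^\circ$. The loss term in Step (c) is $a$-Lipschitz in $u$, and $a\lambda\le1$. Lemma 5 therefore gives
$$\mathbb E\|w^+-w^\circ\|^2\le4\lambda^2a^2\eta^2/m\le4\eta^2/m.$$
By smoothness,
$$\|(Q-Q^U)g_{w^+}\|\le\|(Q-Q^U)g_{w^\circ}\|+2\beta\|w^+-w^\circ\|.$$
As $w^\circ$ does not depend on $U$, the right side has mean square $O((1+\beta^2\eta^2)/m)=O(M^2/m)=O(M\alpha^2)$. Summing over the iterations and using (3) and (4) proves the claim. ∎

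The next lemma is the main step. Its first part follows the usual analysis of acceleration through optimism (see, e.g., [7]). Paying for gradient errors with a Bregman divergence is familiar from accelerated variance reduction [1]. Let
$$\Phi=A\big(F(w)-F(w^\star)\big)+\frac{\|v-w^\star\|^2}{2\eta}.$$

**Lemma 9.** *An accepted iteration increases $\Phi$ by at most $2a\delta+\frac32\eta a^2(\delta+\zeta+4\alpha)^2$.*

*Proof.* Let $\Gamma=F(w)-F(w^+)-\langle\nabla F(w^+),w-w^+\rangle$. Since each loss is convex and $\beta$-smooth,
$$P\|g_{w^+}-g_w\|^2\le2\beta\Gamma.\tag{5}$$

*The accelerated step.* By convexity and the identity $A(w^+-w)=a(u-w^+)$, the first term of $\Phi$ increases by at most
$$a\langle\nabla F(w^+),u-w^\star\rangle-A\Gamma\le a\langle\tilde g,u-w^\star\rangle+a\delta-A\Gamma.$$
The optimality condition of Step (c) says that $u=\Pi_{\mathcal W}(v-\eta a\hat g)$. The projection inequalities for $v^+$ and $u$, and Young's inequality, give
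$$\begin{aligned}
2\eta a\langle\tilde g,v^+-w^\star\rangle&\le\|v-w^\star\|^2-\|v^+-w^\star\|^2-\|v^+-v\|^2,\\
2\eta a\langle\hat g,u-v^+\rangle&\le\|v^+-v\|^2-\|u-v^+\|^2-\|u-v\|^2,\\
2\eta a\langle\tilde g-\hat g,u-v^+\rangle&\le\eta^2a^2\|\tilde g-\hat g\|^2+\|u-v^+\|^2.
\end{aligned}$$
Adding these, we find that the new potential $\Phi^+$ satisfies
$$\Phi^+-\Phi\le\frac{\eta a^2}2\|\tilde g-\hat g\|^2-A\Gamma-\frac{\|u-v\|^2}{2\eta}+a\delta.\tag{6}$$

*The prediction error.* Let $f=g_{w^+}-c_j$. Then
$$\tilde g-\hat g=(R'-R)f+(R'-P)c_j-(R-P)c_j+(Rg_{w^+}-\hat g),$$
so $\|\tilde g-\hat g\|\le\|(R'-R)f\|+\delta+\zeta$.

By smoothness and the choice of $j$, the vector $g_{w^+}(z)$ lies in the ball that defines $c_j(z)$. This yields two bounds on $f$, one for each negative term of (6). First, projections are nonexpansive, so $\|f\|\le\|g_{w^+}-g_w\|$ pointwise. By (5),
$$R'\|f\|^2\le2\beta\lambda\,R'\psi\le2\beta\lambda(P\psi+\delta)\le2\beta(\Gamma+\lambda\delta).$$
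Second, the maximality of $j$ gives $r_j\le\max\{2\beta\|w^+-\bar w\|,\alpha\}$. Since $w^+-\bar w=\lambda(u-v)$,
$$\sup_z\|f(z)\|\le2r_j\le4\beta\lambda\|u-v\|+2\alpha.$$
The iteration was accepted, so Lemma 4 applies. Using $\rho\le2$,
$$\|\tilde g-\hat g\|\le\sqrt{8\rho\beta(\Gamma+\lambda\delta)}+4\rho\beta\lambda\|u-v\|+(\delta+\zeta+4\alpha).$$
Square this, and use $12\eta\rho\beta=1$, $a^2=A$, $A\lambda\le a$ and $a\lambda\le1$. We obtain
$$\frac{\eta a^2}2\|\tilde g-\hat g\|^2\le A\Gamma+a\delta+\frac{\|u-v\|^2}{6\eta}+\frac32\eta a^2(\delta+\zeta+4\alpha)^2.$$
Substituting into (6) proves the lemma. ∎

*Proof of Theorem 1.* An accepted iteration replaces $a$ by $\sqrt{a^2+a}$. This is at most $a+\frac12$, so $a\le M$ throughout. It is at least $2a$ when $a\le\frac13$, and at least $a+\frac13$ when $a\ge\frac13$. Initially $a=M^{-1/2}\ge2^{-M/4}$. Hence $a\ge\frac13$ after $M/4$ acceptances, and $A\ge M^2/144$ after $M/2$ acceptances.

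If $\rho=2$, every iteration is accepted. Otherwise, Lemma 8 bounds the expected number of rejections by $4H/\rho=M/20$. In either case, at least $M/2$ iterations are accepted with probability at least $0.9$.

Initially $\Phi\le1/M+6\rho\beta\le7\rho\beta$, and rejections leave $\Phi$ unchanged. By Lemmas 8 and 9, Cauchy–Schwarz and (3), the final potential satisfies
$$\mathbb E\Phi\le7\rho\beta+2M\cdot O(M\alpha)+\frac{M^2}{8\rho\beta}\cdot O(M^2\alpha^2)=O(M^2\alpha).$$
By Markov's inequality and a union bound, $F(w)-F(w^\star)\le\Phi/A=O(\alpha)$ with probability at least $0.8$. Running the algorithm with $\alpha$ divided by a suitable absolute constant gives the theorem. ∎

## 5 Optimality of `LP-AMST`

We now prove Theorem 2, using a chain of secret keys in which each key decrypts the next. The construction draws on masked parity [18], pointer chasing [17], and chain functions split among components [2, 22]. Its main feature is that a label has room for only $h$ of the $L$ links. Breaking the chain then costs about $\sqrt h/L^{3/2}$, which matches the rate of Section 4. Auxiliary notation is local to this section.

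### 5.1 The Construction

Let $\mathbb F$ be a finite field of characteristic 2. Let $r,h$ be positive integers with
$$h\le T+1,\qquad|\mathbb F|^{(r+1)h}\le K,\qquad B:=|\mathbb F|^r\ge2^b.\tag{7}$$
Put $N=\lceil2r(T+1)/h\rceil$ and $L=hN$. Then $N\ge r+1$ and $2r(T+1)\le L\le3r(T+1)$.

**Distributions.** The feature $x$ is uniform in $[N]$. It selects the links $I_x=\{x,x+N,\dots,x+(h-1)N\}$, and these sets partition $[L]$. A label is a tuple $(a_i,e_i)_{i\in I_x}\in(\mathbb F^r\times\mathbb F)^h$. The prior $Q_0$ is uniform on such tuples. Any remaining labels in $[K]$ are unused and have zero loss.

For a secret $s\in\mathbb F^L$, set $s_i=0$ for $i\le0$, and define the keys $k_i=(s_{i-r+1},\dots,s_i)$. Under $P_s$, the $a_i$ are independent and uniform, and
$$e_i=s_i+\langle a_i,k_{i-1}\rangle.$$
Thus $\mathrm{KL}(P_s\|Q_0)=h\ln|\mathbb F|$. For $k\in\mathbb F^r$, let $\mathrm{next}(k;a,e)$ delete the first symbol of $k$ and append $e-\langle a,k\rangle$. Under $P_s$, we always have $\mathrm{next}(k_{i-1};a_i,e_i)=k_i$.

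**Loss.** Let $\mathcal W$ be the ball of radius $\frac12$ about the origin in $\mathbb R^{[L]\times\mathbb F^r}$. Let $\lambda=1/(2\sqrt L)$, and define the constants $w_{0,k}=\lambda\mathbf 1[k=0]$. For an example $z$, let
$$C_z=\big\{w:\ w_{i-1,k}\le w_{i,\,\mathrm{next}(k;a_i,e_i)}\ \text{ for all }i\in I_x,\ k\in\mathbb F^r\big\}.$$
This polyhedron contains the all-$\lambda$ vector, so it is nonempty. Set
$$\ell(w,z)=\mathrm{hub}(\mathrm{dist}(w,C_z)),\qquad\mathrm{hub}(t)=\begin{cases}\beta t^2/2&\text{if }t\le1/\beta,\\ t-1/(2\beta)&\text{otherwise,}\end{cases}$$
with $\mathrm{hub}(t)=t$ if $\beta=\infty$. This is the distance function or its Moreau envelope, so it is convex, 1-Lipschitz and $\beta$-smooth. It does not depend on $s$.

Say that $w$ *follows* $s$ if $w_{i,k_i}>\lambda/2$ for every $i\in[L]$.

**Lemma 10.** *Under $P_s$, the minimum risk is 0. If $w$ does not follow $s$, then $F(w)\ge\mathrm{hub}(\Delta)$, where $\Delta=\sqrt{h/(32L^3)}$.*

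*Proof.* The vector with entries $\lambda\mathbf 1[k=k_i]$ has norm $\frac12$ and lies in $C_z$ almost surely. This proves the first claim.

For any $w$, let $d_i=\max\{0,\,w_{i-1,k_{i-1}}-w_{i,k_i}\}$. Every point of $C_z$ has $d_i=0$ for all $i\in I_x$. Since $N\ge2$, these $h$ constraints involve disjoint sets of at most two coordinates each. By Cauchy–Schwarz,
$$\mathrm{dist}(w,C_z)\ge\frac1{\sqrt{2h}}\sum_{i\in I_x}d_i.$$
If $w$ does not follow $s$, telescoping from $w_{0,k_0}=\lambda$ gives $\sum_{i\in[L]}d_i\ge\lambda/2$. Averaging over $x$, the expected distance is at least $\lambda/(2N\sqrt{2h})=\Delta$. Jensen's inequality completes the proof. ∎

### 5.2 Each Stage Reveals Few Links

The law of $(a_i,e_i)$ depends only on the *window* $(s_{i-r},\dots,s_i)$. For a window $\omega=(k,\sigma)\in\mathbb F^r\times\mathbb F$, let $\nu_\omega$ be the law of $(a,\sigma+\langle a,k\rangle)$ for uniform $a$.

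**Lemma 11.** *Let $\omega_1,\dots,\omega_j$ be independent uniform windows. Let $\nu=\nu_{\omega_1}\otimes\dots\otimes\nu_{\omega_j}$, and let $\mu$ be uniform on the same space. For every $\varepsilon$-DP randomizer $\mathcal R$ on this space, the output laws satisfy*
$$\mathbb E\,\mathrm{KL}(\mathcal R\mu\,\|\,\mathcal R\nu)\le\varepsilon^2/B.$$

*Proof.* Fix a nontrivial additive character $\chi:\mathbb F\to\{\pm1\}$. The characters of $\mathbb F^r\times\mathbb F$ are $(a,e)\mapsto\chi(\langle u,a\rangle+ve)$. Their means under $\nu_{(k,\sigma)}$ are
$$m_{u,v}(k,\sigma)=\chi(v\sigma)\,\mathbf 1[u+vk=0].$$
These functions of a uniform window are pairwise orthogonal. For different $v$, this follows by averaging over $\sigma$. For equal $v$ and different $u$, their supports are disjoint. Moreover, $m_{0,0}=1$, and every other $m_{u,v}$ has mean square at most $1/B$. Their $j$-fold tensor products have the same properties. By Parseval's identity, every real function $f$ therefore satisfies
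$$\mathbb E(\nu f-\mu f)^2\le\mathrm{Var}_\mu(f)/B.$$

Let $f_o(y)$ be the probability of output $o$ on input $y$, and let $p_o=\min_yf_o(y)$. (For continuous outputs, use densities.) Privacy gives $\mathrm{Var}_\mu(f_o)\le(e^\varepsilon-1)^2p_o^2/4\le\varepsilon^2p_o^2$. Bounding KL by the $\chi^2$-divergence, and using $\nu f_o\ge p_o$,
$$\mathbb E\,\mathrm{KL}(\mathcal R\mu\|\mathcal R\nu)\le\sum_o\frac{\mathbb E(\mu f_o-\nu f_o)^2}{p_o}\le\frac{\varepsilon^2}B\sum_op_o\le\frac{\varepsilon^2}B.\qquad∎$$

**Lemma 12.** *Let $s$ be uniform. The output of any $T$-stage algorithm on $n$ examples from $P_s$ follows $s$ with probability at most $3/8$.*

*Proof.* Condition on the features and the algorithm's coins, which are independent of $s$. We compare the real run with an *ideal* run. In stage $t$ of the ideal run, every pair $(a_i,e_i)$ with $i>rt$ is replaced by an independent uniform pair before randomization. Call these links *hidden*. Given $s$, the law of the first $t$ ideal stages depends only on $s_1,\dots,s_{rt}$.

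Fix an ideal transcript of the stages before $t$, and an example with feature $x$ that is selected in stage $t$. The windows of its hidden links involve only indices greater than $r(t-1)$. Since $N\ge r+1$, the windows of all links in $I_x$ are disjoint. Condition also on the symbols of $s$ outside this example's hidden windows. Those windows remain independent and uniform, and the law of the example's other pairs is now fixed.

Averaging the example's randomizer over those other pairs gives an $\varepsilon$-DP randomizer of the hidden pairs. By Lemma 11, the expected KL divergence of its ideal output law from its real output law is at most $\varepsilon^2/B$.

In both runs, the outputs within a stage are independent given $s$ and the past. The chain rule therefore bounds the KL divergence of the ideal law of $(s,\text{transcript})$ from the real law by $\varepsilon^2n/B\le1/32$. By Pinsker's inequality, their total variation distance is at most $1/8$.

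In the ideal run, each key $k_i$ with $i\ge r(T+1)$ is uniform and independent of the output $\hat w$. Hence
$$\mathbb E\sum_{i=r(T+1)}^L\hat w_{i,k_i}^2\le\frac{\mathbb E\|\hat w\|^2}B\le\frac1{4B}.$$
The sum has at least $L/2$ terms. If $\hat w$ follows $s$, it is at least $L\lambda^2/8=1/32$. This has ideal probability at most $8/B\le1/4$, and thus real probability at most $3/8$. ∎

*Proof of Theorem 2.* Suppose (7) holds and $h\ln|\mathbb F|\le H$. By Lemmas 10 and 12, there is an $s$ for which the excess risk is at least $\mathrm{hub}(\Delta)$ with probability at least $5/8$. Accuracy forces
$$\alpha\ge\mathrm{hub}(\Delta)\ge\tfrac12\min\{\Delta,\beta\Delta^2\},$$
so $\Delta^2\le4/\kappa$. Thus $L^3\ge h\kappa/128$. Since $L\le3r(T+1)$,
$$T+1\ge\frac{(h\kappa)^{1/3}}{16r}.\tag{8}$$
It remains to choose the parameters.

- If $H\ge b$, take $|\mathbb F|=2^b$, $r=1$ and $h=\min\{\lfloor H/b\rfloor,T+1\}$. At most $2^{2H}$ labels are used. If $h=T+1$, then (8) gives $T+1\ge\sqrt\kappa/64$. Otherwise $h\ge H/(2b)$, and (8) gives $T=\Omega((H\kappa/b)^{1/3})$.
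- If $H<b$, take $|\mathbb F|=2^H$, $r=\lceil b/H\rceil$ and $h=1$. At most $2^{b+2H}$ labels are used, and (8) gives $T+1\ge H\kappa^{1/3}/(32b)$.

Both choices satisfy (7) and $h\ln|\mathbb F|\le H$. ∎

## 6 Conclusions and Future Directions

We showed that learning a prior over the labels speeds up multi-stage training beyond the usual accelerated rates. For large label spaces, the optimal dependence on the number of stages is $T^{-3/2}$ for Lipschitz losses and $T^{-3}$ for smooth losses. The gain begins once $T$ exceeds the KL divergence of the truth from the initial prior.

Several questions remain open. First, the bounds of Corollary 3 differ by a factor of up to $(\log n)^{1/3}$; can additional examples remove this factor from the upper bound? Second, our lower bound requires $\varepsilon^2n$ to be smaller than $K$, while one stage suffices when $\varepsilon^2n$ is of order $K/\alpha^2$ [6]. The tradeoff between these regimes is not determined here. Third, our guarantees concern convex losses, and we have not tested whether rejecting steps that move the prior helps with deep networks.

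---

# Supplementary Material

## A Missing Proofs

### A.1 Proof of Lemma 4

Let $p,p'$ be densities of $R,R'$ with respect to a common measure. Then
$$p-p'=2\sqrt{p'}\,(\sqrt p-\sqrt{p'})+(\sqrt p-\sqrt{p'})^2.$$
Integrate against $f$. Bound the first term by Cauchy–Schwarz and the second using $\sup\|f\|$. ∎

### A.2 Proof of Lemma 5

Let $\hat\Psi$ be the empirical objective. Let $\hat\theta^{(i)}$ be the minimizer after $x_i$ is replaced by an independent copy. Adding the strong convexity inequalities at the two minimizers gives
$$\mu\|\hat\theta-\hat\theta^{(i)}\|^2\le\frac{2G}m\|\hat\theta-\hat\theta^{(i)}\|.$$
By exchangeability,
$$\mathbb E[\Psi(\hat\theta)-\hat\Psi(\hat\theta)]=\frac1m\sum_i\mathbb E[f(\hat\theta^{(i)},x_i)-f(\hat\theta,x_i)]\le\frac{2G^2}{\mu m}.$$
Since $\mathbb E\hat\Psi(\hat\theta)\le\mathbb E\hat\Psi(\theta^\circ)=\Psi(\theta^\circ)$, the first claim follows. The second follows from the strong convexity of $\Psi$. ∎

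### A.3 Proof of Lemma 6

Each value of $o$ has probability between $(1-t)/2$ and $(1+t)/2$, and $(1+t)/(1-t)=e^\varepsilon$. This proves privacy. Unbiasedness follows from $\|v\|\,\mathbb E[G\operatorname{sign}\langle G,v\rangle]=\sqrt{2/\pi}\,v$.

Let $X=\langle u,Z\rangle$, and let $X'$ be an independent copy. Then $|X|$ is distributed as the absolute value of a centered Gaussian with variance $\pi\|u\|^2/(2t^2)$. By symmetrization (see, e.g., [3]) and the convexity and evenness of $\cosh$,
$$\mathbb Ee^{X-\mathbb EX}\le\mathbb E\cosh(X-X')\le\mathbb E\cosh(2X)=e^{\pi\|u\|^2/t^2}.$$
Finally, $t\ge0.46\,\varepsilon$ for $\varepsilon\le1$, so $\pi/t^2\le16/\varepsilon^2$. ∎

### A.4 Proof of Corollary 3

For the upper bound, apply Theorem 1 with the uniform prior and $H=\ln K$.

For the lower bound, note that $b=O(\log n)$ and $b\le(1-\gamma)\log_2K+6$. Apply Theorem 2 with $H=\lfloor(\log_2K-b)/2\rfloor$, which is at least $(\gamma/4)\log_2K$ for large $K$.

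If $H\ge b$, the claim follows from $H/b=\Omega_\gamma(\log K/\log n)$. If $H<b$, then $H/b\ge\gamma/4$, so $T=\Omega_\gamma(\kappa^{1/3})$. In this case $\log K=O_\gamma(b)=O_\gamma(\log n)$, and the claim follows again. ∎
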